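# A Sharp Lower Bound on Operator Evaluations for $n$-Step Projection Methods and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the cyclic system of $n\ge2$ variational inequalities that is solved by the $n$-step projection method. Its mappings are $\gamma$-strongly monotone and $\mu$-Lipschitz continuous with $\mu\ge4\gamma$, and they share a parameter $0<\rho<2\gamma/\mu^2$. We determine, up to absolute constants, how many evaluations of these mappings a randomized method needs when resolvents are free and the dimension is unrestricted. No method improves the exponent in the worst-case linear rate of the $n$-step method by more than the factor $1+1/(\rho\sqrt{(n-1)(\mu^2-\gamma^2)})$, which tends to $1$ as $n\to\infty$. The optimal order is attained by $n$-step methods that may skip evaluations at random. As an application we obtain a lower bound for finite sums of individually Lipschitz, strongly monotone mappings.

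**Key words**: $n$-step projection method; system of variational inequalities; lower bound; oracle complexity

Verma [1,2] solved a pair of coupled variational inequalities by a two-step projection method. Luo, Peng and Liu [3] treated a cycle of $n$ inequalities and proved that an $n$-step method converges when $0<\rho_i<2\gamma_i/\mu_i^2$. Their proof multiplies $n$ separate contraction estimates. We ask how much faster any method can be under the same hypotheses.

Two lines of work are close to this question. The exact complexity of finding the fixed point of one black-box contraction is known [4]. That result does not apply here, because the $n$ factors have special structure and can be evaluated separately, in any order. The other line concerns finite sums, which are the formal limit $\rho\to0$ of the system. With $\kappa=\mu/\gamma$, variance reduction solves these with $O((n+\sqrt n\,\kappa)\ln(1/\varepsilon))$ evaluations [5,6]. For linear-span methods, [7] gives a matching lower bound under a mean-square Lipschitz condition, and the bound $\Omega((n+\kappa)\ln(1/\varepsilon))$ when every component is $\mu$-Lipschitz. See [8] for recent work on finite-sum inclusions. In [3] every component is Lipschitz and strongly monotone, and $\rho>0$ is part of the problem. We know of no earlier matching bounds on operator evaluations in this setting.

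Let $H$ be a real Hilbert space, let $n\ge2$, and read indices modulo $n$. Let $\phi_i:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $T_i:H\to H$ satisfy

$$\langle T_ix-T_iy,x-y\rangle\ge\gamma\|x-y\|^2,\qquad \|T_ix-T_iy\|\le\mu\|x-y\|.\tag{1}$$

The problem is to find $x^*=(x_1^*,\dots,x_n^*)$ such that, for every $i$,

$$\langle\rho T_ix_{i+1}^*+x_i^*-x_{i+1}^*,\,x-x_i^*\rangle\ge\rho\phi_i(x_i^*)-\rho\phi_i(x)\qquad\forall x\in H.$$

Equivalently,

$$x_i^*=J_iF_ix_{i+1}^*,\qquad J_i=(I+\rho\,\partial\phi_i)^{-1},\quad F_i=I-\rho T_i.\tag{2}$$

If $\phi_i$ is the indicator function of a closed convex set, then $J_i$ is the projection onto that set. Unless stated otherwise, we assume $\kappa\ge4$ and $0<\rho<2\gamma/\mu^2$. Put

$$\theta=\sqrt{1-2\rho\gamma+\rho^2\mu^2},\qquad \ell=\ln(1/\theta),\qquad \nu=\sqrt{\mu^2-\gamma^2},\qquad \|x\|_\infty=\max_i\|x_i\|.$$

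Each $F_i$ is a $\theta$-contraction and each $J_i$ is nonexpansive, so (2) has exactly one solution.

**Definition 1** A *method* knows $H,n,\gamma,\mu,\rho$ and the $\phi_i$. In one *evaluation* it chooses $i$ and $q\in H$ and receives $T_iq$. Its choices and its output $\hat x\in H^n$ are arbitrary measurable functions of earlier answers and a random seed. It *succeeds* if $\|\hat x-x^*\|_\infty\le\varepsilon\|x^*\|_\infty$. Let $\mathcal N(\varepsilon)$ be the least $N$ such that, in every $H$, some method with at most $N$ evaluations succeeds on every system with probability at least $1/2$.

Take all weights equal to $1$ and no error terms in Algorithm 1 of [3]. This gives the *plain method*

$$y_0=0,\qquad y_{t+1}=J_iF_iy_t,\quad i\equiv-t.$$

It satisfies $\|y_t-x_{1-t}^*\|\le\theta^t\|x^*\|_\infty$. Returning $n$ consecutive iterates shows that

$$\mathcal N(\varepsilon)\le n+\ell^{-1}\ln(1/\varepsilon).\tag{3}$$

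Our main result is that, for $0<\varepsilon\le1/2$ and with absolute constants,

$$\mathcal N(\varepsilon)\asymp n+\frac{\ln(1/\varepsilon)}{\Lambda},\qquad \Lambda=\ell+\frac1n\ln\Big(1+\frac{\ell\sqrt n}{\rho\mu}\Big).\tag{4}$$

**Remark 1** The value $\rho=\gamma/\mu^2$ minimizes $\theta$. For this value (3) has order $n+\kappa^2\ln(1/\varepsilon)$, while (4) becomes

$$\mathcal N(\varepsilon)\asymp n+\kappa\min\{\sqrt n,\kappa\}\ln(1/\varepsilon).$$

Thus the method of [3] has optimal order for $n\ge\kappa^2$. For smaller $n$, the largest possible gain has order $\kappa/\sqrt n$.

**Remark 2** We count evaluations of the $T_i$ only, and the constants $\gamma,\mu,\rho$ are common to all $i$. The lower bounds use spaces of large finite dimension. We do not claim that deterministic methods attain (4) where it improves on (3).

# 1 Projection Methods

Since $\rho\mu<2/\kappa\le1/2$, we may put

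$$\tau=\frac{\rho\mu}{1-\rho\mu}\le2\rho\mu,\qquad \omega=\frac{\ell\sqrt n}{\tau}.$$

Given $p\in(0,1]$, define $\lambda\in[0,1)$ by $\lambda/(1-\lambda)=\tau^2(1-p)/p$. Then $\lambda\le\tau^2/p$.

Both algorithms below store points $w_1,\dots,w_n$ and the values $T_iw_i$. They start from $y_0=w_1=\dots=w_n=0$, which costs $n$ evaluations.

**Algorithm 1** For $t=0,1,\dots$, let $i\equiv-t$, draw an independent $\xi_t\in\{0,1\}$ with mean $p$, and compute

$$y_{t+1}=J_i\Big[F_iw_i+(1-\lambda)\Big(y_t-w_i-\frac{\xi_t\rho}{p}(T_iy_t-T_iw_i)\Big)\Big].\tag{5}$$

If $\xi_t=1$, replace $w_i$ by $y_t$. No evaluation is made when $\xi_t=0$.

**Algorithm 2** Repeat the following round. Make $n\lceil1/p\rceil$ steps (5) without replacing the stored points. Then make $n$ plain steps, and store the input of the step with index $i$ as the new $w_i$.

**Remark 3** For $p=1$, Algorithm 1 is the plain method. The table of stored values comes from SAGA [9], and the pull toward a stored point is used in [6]. The logarithmic gain sought by Algorithm 2 was found for finite-sum minimization in [10].

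**Lemma 1** Let $a_t=\mathbb E\|y_t-x_{1-t}^*\|^2$ and $b_t=\mathbb E\|w_i-x_{1-t}^*\|^2$, where $w_i$ is the stored point used at step $t$. Then a step (5) satisfies

$$a_{t+1}\le\theta^2\big[(1-\lambda)a_t+\lambda b_t\big].\tag{6}$$

**Proof** Let $Y$ be the argument of $J_i$ in (5), and condition on the past. The mean of $Y$ is $(1-\lambda)F_iy_t+\lambda F_iw_i$. We have $\|F_iy_t-F_iw_i\|\ge(1-\rho\mu)\|y_t-w_i\|$, so the variance of $Y$ is

$$(1-\lambda)^2\frac{1-p}{p}\rho^2\|T_iy_t-T_iw_i\|^2\le\lambda(1-\lambda)\|F_iy_t-F_iw_i\|^2.$$

Put $f=F_ix_{i+1}^*$. The identity for the squared norm of a convex combination now gives

$$\mathbb E\|Y-f\|^2\le(1-\lambda)\|F_iy_t-f\|^2+\lambda\|F_iw_i-f\|^2.$$

Since $J_if=x_i^*$, $J_i$ is nonexpansive and $F_i$ is a $\theta$-contraction, (6) follows. ∎

**Theorem 1** Let $R=\|x^*\|_\infty$.

(i) Suppose $p=\tau\sqrt n\le1$, and let $M=n+\tau\sqrt n/\ell$. After $t$ steps, Algorithm 1 has made $n+pt$ evaluations on average, and $a_t\le e^{-pt/M}R^2$.

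(ii) Suppose $\omega>1$ and $p=n\ell/\ln\omega\le1$. After $k$ rounds, Algorithm 2 has made at most $n+3nk$ evaluations on average, and its current point has mean square error at most $\omega^{-3k/2}R^2$.

**Proof** (i) Put $q=e^{-p/M}$ and $K=M/(M-n)$. Then

$$1\le(1-p)K+p=K(1-pn/M)\le Kq^n.\tag{7}$$

Since $\lambda n\le p$ and $M-n=p/\ell$, we have $\lambda(K-1)\le\ell$. Hence

$$\theta^2(1-\lambda+\lambda K)\le e^{-\ell}\le q.\tag{8}$$

We claim that $a_t\le q^tR^2$ and $b_t\le Kq^tR^2$. The claim holds for $a_0$, and by (7) it holds for $b_0,\dots,b_{n-1}$. The storage rule gives $b_{t+n}=(1-p)b_t+pa_t$. The claim therefore follows by induction from (6), (7) and (8).

(ii) Suppose that the current point and all stored points have mean square error at most $B$ when a round begins. Note that $\theta^2/(1-\theta^2)\le1/(2\ell)$. By (6), the mean square error after the first part of the round is at most

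$$\Big(\theta^{2n/p}+\frac{\lambda}{2\ell}\Big)B\le\omega^{-2}\Big(1+\frac12\ln\omega\Big)B\le\omega^{-3/2}B.$$

Plain steps do not increase the error, so the same bound holds for the new current point and the new stored points. A round costs $pn\lceil1/p\rceil+n\le3n$ evaluations on average. ∎

# 2 Lower Bounds

Classical lower bounds use a path, along which each evaluation uncovers one coordinate [11]. We use a tree with one edge colour for each mapping. The average of its $n$ colour operators has norm of order $n^{-1/2}$, as in Kesten's computation [12]. One evaluation may now uncover many coordinates. However, a vertex is reached only if the colours on its path occur as a subsequence of the evaluated indices.

Let $V$ be the set of finite words $v=(j_1,\dots,j_k)$ with letters in $\{1,\dots,n-1\}$. The empty word $o$ is the root. The parent $v'$ of $v\ne o$ is obtained by deleting the last letter. Define

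$$i(v)=1-j_1-\dots-j_k\pmod n,$$

and give the edge $\{v',v\}$ the colour $i(v)$. Every vertex meets exactly one edge of each colour, except that $o$ meets no edge of colour $1$.

A sequence of colours $i_1,\dots,i_N$ determines the *reached sets*

$$V_0=\{o\},\qquad V_t=V_{t-1}\cup\{v\ne o:\ v'\in V_{t-1},\ i(v)=i_t\}.$$

The next lemma rests on the familiar fact that it is best to guess in order of decreasing probability [13].

**Lemma 2** Let $g_1\ge\dots\ge g_{n-1}>0$ and $z\ge1$ satisfy

$$\sum_jg_j^2<1\le\sum_jg_j^2z^{2j}.\tag{9}$$

Put $g(v)=g_{j_1}\cdots g_{j_k}$ and $g(o)=1$. Then $Z=\sum_vg(v)^2$ is finite, and every sequence of $N$ colours satisfies

$$\sum_{v\notin V_N}g(v)^2\ge z^{-2(N+n)}Z.$$

**Proof** Summing level by level gives $Z=1/(1-\sum_jg_j^2)$. Let $\psi(N)Z$ be the minimum of the left side over all sequences of length $N$, and let $\psi(N)=1$ for $N<0$. The function $\psi$ is nonincreasing.

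Take a minimizing sequence and prolong it until every colour has occurred. Let $t_j$ be the first position of the colour $1-j$. The $t_j$ are distinct positive integers. The subtree rooted at $(j)$ is a copy of $V$, with shifted colours and with weights multiplied by $g_j$. Its root is reached at time $t_j$. Its part outside $V_N$ therefore contributes at least $g_j^2\psi(N-t_j)Z$, also when $t_j>N$.

The weights $g_j^2$ are nonincreasing in $j$, and $\psi(N-t)$ is nondecreasing in $t$. By the rearrangement inequality,

$$\psi(N)\ge\sum_jg_j^2\psi(N-t_j)\ge\sum_jg_j^2\psi(N-j).$$

The bound $\psi(N)\ge z^{-2(N+n)}$ is clear for $-n\le N<0$. For $N\ge0$ it follows by induction from the last display and (9). ∎

Let $(e_v)$ be the standard basis of $\ell^2(V)$. For each edge $\{v',v\}$ of colour $i$, put

$$(S_ix)(v')=x(v),\qquad (S_ix)(v)=-x(v'),$$

and put $(S_1x)(o)=0$. Each $S_i$ is skew-adjoint with norm $1$, and it is an isometry if $i\ne1$. For any real $b$, the mappings

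$$T_1x=\gamma x+\nu S_1x-be_o,\qquad T_ix=\gamma x+\nu S_ix\quad(i\ne1)\tag{10}$$

satisfy (1). Define

$$\Gamma=\ell+\frac2n\operatorname{arsinh}\frac{n\ell}{2\rho\nu\sqrt{n-1}}\ \le\ \ell\Big(1+\frac1{\rho\nu\sqrt{n-1}}\Big).\tag{11}$$

**Lemma 3** Assume only that $0<\gamma<\mu$, $0<\rho<2\gamma/\mu^2$ and $\rho\gamma<1$. There is $b>0$ such that the solution $\bar x\ne0$ of (2), with the mappings (10) and $\phi_i=0$, has the following property. For every sequence of $N$ colours,

$$\max_i\Big(\sum_{v\notin V_N}\bar x_i(v)^2\Big)^{1/2}\ge e^{-\Gamma(N+2n)}\|\bar x\|_\infty.$$

**Proof** Put $c=(1-\rho\gamma)/\theta$ and $s=\rho\nu/\theta$. Then $c,s\in(0,1)$ and $c^2+s^2=1$, and the linear part of $F_i$ is $\theta(cI-sS_i)$. By the intermediate value theorem there is $r\in(0,c)$ such that

$$r=\frac{c-\beta}{1-c\beta},\qquad\text{where }\beta=\theta^nr^{n-1}.\tag{12}$$

Computing $1-r$ and $1+r$ from (12) gives

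$$\frac{1-r^2}{1-\beta^2}=\frac{s^2}{(1-c\beta)^2},\qquad \frac{1-r}{1+r}\cdot\frac{1-\beta}{1+\beta}=\frac{1-c}{1+c}\ge\frac{s^2}{4}.\tag{13}$$

Let

$$g_j=\frac{s\,\theta^jr^{j-1}}{1-c\beta},\qquad \pi_j=(1-r^2)r^{2j-2}\qquad(1\le j\le n-1).$$

The $g_j$ decrease, and $g_j^2=\pi_j\theta^{2j}/(1-\beta^2)$ by (13). Since $\sum_j\pi_j=1-r^{2n-2}<1-\beta^2$, we have $\sum_jg_j^2<1$.

We next verify the second inequality in (9) for $z=e^\Gamma$. Put

$$A=(n-1)\ln(1/r),\qquad B=\ln(1/\beta)=A+n\ell,\qquad \sigma=(B/A)^{1/n}>1.$$

The second part of (13) and the inequality $\tanh u\le u$ give $AB\ge(n-1)s^2\ge(n-1)\rho^2\nu^2$. Hence

$$2\sinh\Big(\frac n2\ln\sigma\Big)=\frac{B-A}{\sqrt{AB}}\le\frac{n\ell}{\rho\nu\sqrt{n-1}},$$

which says that $\sigma\le\theta e^\Gamma$. Moreover,

$$\pi_j\ge(r^{-2}-1)r^{2n-2}\ge\frac{2A}{n-1}r^{2n-2}.$$

The arithmetic mean of $\sigma^2,\sigma^4,\dots,\sigma^{2n-2}$ is at least $\sigma^n$. Consequently

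$$\sum_j\pi_j\sigma^{2j}\ge1-r^{2n-2}+2Ar^{2n-2}(\sigma^n-1)=1-r^{2n-2}(1-2n\ell)\ge1-\beta^2.$$

This proves (9).

Now take $b=(1-c\beta)/\rho$. We claim that the solution is

$$\bar x_{i(v)-m}(v)=(\theta r)^mg(v),\qquad m=0,\dots,n-1.\tag{14}$$

These vectors belong to $\ell^2(V)$ by Lemma 2. Let $v=(v',j)$ and $i=i(v)$, and put $\zeta=\theta^jr^{j-1}g(v')$. By (14),

$$\theta\bar x_{i+1}(v')=\zeta,\qquad \theta\bar x_{i+1}(v)=\beta g(v),\qquad \bar x_i(v')=r\zeta,\qquad \bar x_i(v)=g(v).$$

The coordinates $v$ and $v'$ of the equation $\bar x_i=F_i\bar x_{i+1}$ are therefore

$$g(v)=c\beta g(v)+s\zeta,\qquad r\zeta=c\zeta-s\beta g(v).$$

The first holds by the definition of $g_j$, and the second then follows from (12). The only equation not yet checked is the coordinate $o$ for $i=1$. It reads $1=c\beta+\rho b$, which is our choice of $b$.

By (14), the sum $\sum_i\bar x_i(v)^2$ is a fixed multiple of $g(v)^2$. Lemma 2 thus gives

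$$\sum_i\sum_{v\notin V_N}\bar x_i(v)^2\ge e^{-2\Gamma(N+n)}\sum_i\|\bar x_i\|^2.$$

For $i\ne1$, the operator $cI-sS_i$ is an isometry, so $\|\bar x_i\|=\theta\|\bar x_{i+1}\|$. Hence every $\|\bar x_i\|$ is at least $\theta^n\|\bar x\|_\infty\ge e^{-\Gamma n}\|\bar x\|_\infty$. The lemma follows. ∎

To cover arbitrary randomized methods, we hide the basis by a random isometry and make the mappings ignore very small coordinates, as in [14]. An abrupt cutoff would destroy monotonicity. We use a cutoff that varies slowly on a logarithmic scale.

**Theorem 2** Let $N\ge0$ be an integer, let $0<\varepsilon<e^{-\Gamma(N+2n)}$, and let $\eta>0$. For all sufficiently large $D$ there is a distribution on systems (1)–(2) in $\mathbb R^D$, with $\phi_i=0$, on which every method with at most $N$ evaluations succeeds with probability at most $\eta$. In particular, for all $0<\varepsilon<1$,

$$\mathcal N(\varepsilon)\ge\Gamma^{-1}\ln(1/\varepsilon)-2n.\tag{15}$$

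**Proof** *Construction.* Choose $\gamma<\gamma_1<\mu_1<\mu$ so close to $\gamma,\mu$ that $\rho\gamma_1<1$ and

$$\varepsilon<\varepsilon_1:=e^{-\Gamma_1(N+2n)}.$$

Here $\Gamma_1$ and $\nu_1$ are computed from $\gamma_1,\mu_1,\rho$. Take $b$ and $\bar x$ from Lemma 3 for these constants, and put $R=\|\bar x\|_\infty$.

Let $\delta>0$ be small. Choose a finite set $W\subset V$, containing $o$ and closed under taking parents, outside which each $\bar x_i$ has norm at most $\delta R$. Choose $\delta_0\in(0,\delta)$ and a smooth $\chi:[0,\infty)\to[0,1]$ such that

$$\chi=0\text{ on }[0,\delta_0],\qquad \chi=1\text{ on }[\delta/\sqrt{|W|},\infty),\qquad |t\chi'(t)|\le\delta.$$

A sufficiently slow step function of $\ln t$ has these properties.

Let $(u_v)_{v\in W}$ be a uniformly random orthonormal family in $\mathbb R^D$. For $v\in W\setminus\{o\}$, put $A_v=u_{v'}u_v^{\mathsf T}-u_vu_{v'}^{\mathsf T}$. Define $\tilde S_i(0)=0$ and

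$$\tilde S_i(x)=\sum_{v\in W\setminus\{o\},\ i(v)=i}\chi\Big(\frac{\|A_vx\|}{\|x\|}\Big)A_vx.\tag{16}$$

Let $T_1x=\gamma_1x+\nu_1\tilde S_1(x)-bu_o$, and let $T_ix=\gamma_1x+\nu_1\tilde S_i(x)$ for $i\ne1$.

*The mappings satisfy (1).* Write $t_v=\|A_vx\|/\|x\|$. The derivative of $\tilde S_i$ at $x\ne0$ in the direction $y$ is

$$\sum_v\chi(t_v)A_vy+\sum_{v:\,t_v>0}t_v\chi'(t_v)\Big(\frac{\langle A_vx,A_vy\rangle}{\|A_vx\|^2}-\frac{\langle x,y\rangle}{\|x\|^2}\Big)A_vx.$$

Edges of one colour are disjoint, so these $A_v$ act on mutually orthogonal planes. The first sum is therefore a skew-adjoint operator of norm at most $1$, applied to $y$. The second sum has norm at most $2\delta\|y\|$.

The map $\tilde S_i$ is continuous at $0$. Integration along segments shows that $T_i$ is $(\gamma_1-2\delta\nu_1)$-strongly monotone and $(\mu_1+2\delta\nu_1)$-Lipschitz. So (1) holds for small $\delta$.

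*The solution is close to the tree solution.* Put $\tilde x_i=\sum_{v\in W}\bar x_i(v)u_v$. On the coordinates in $W$, truncating $\bar x_{i+1}$ changes $S_i\bar x_{i+1}$ by at most $\delta R$. The cutoff affects only terms of norm at most $\delta R/\sqrt{|W|}$, and these terms are orthogonal. It thus causes a further change of at most $\delta R$. As $\rho\nu_1\le1$, we obtain $\|\tilde x_i-F_i\tilde x_{i+1}\|\le2\delta R$. Since the $F_i$ are $\theta$-contractions,

$$\|x^*-\tilde x\|_\infty\le\delta_1R,\qquad \delta_1=\frac{2\delta}{1-\theta}.\tag{17}$$

*Unreached directions stay hidden.* Fix the seed of the method. We may assume that it makes exactly $N$ evaluations $(i_t,q_t)$. Consider an auxiliary run in which the $t$-th answer is computed from only those terms of (16) that have $v\in V_t$. Let $Q_t$ be the orthogonal projection onto the span of $\{u_v:v\in W\setminus V_t\}$.

In the auxiliary run, everything up to the choice of $(i_t,q_t)$ depends only on the vectors $u_v$ with $v\in W\cap V_{t-1}$. We may therefore draw each $u_v$ at the moment when $v$ is reached. Given the vectors already drawn, each remaining vector is uniform on the unit sphere of their orthogonal complement. Markov's inequality gives

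$$\mathbb P\big(\|Q_{t-1}q_t\|>\delta_0\|q_t\|\big)\le\frac{|W|}{\delta_0^2(D-|W|)}.$$

The same estimate applies to $Q_N\hat x_i$. For large $D$, with probability at least $1-\eta$,

$$\|Q_{t-1}q_t\|\le\delta_0\|q_t\|\ \text{ for all }t,\qquad \|Q_N\hat x_i\|\le\delta_0\|\hat x_i\|\ \text{ for all }i.\tag{18}$$

If the term $v$ is omitted from the $t$-th answer, then neither $v$ nor $v'$ belongs to $V_{t-1}$. On the event (18) we then have $\|A_vq_t\|\le\delta_0\|q_t\|$, so the omitted term is zero. By induction on $t$, the true run coincides with the auxiliary run on this event.

*The method fails on the event (18).* Suppose that it succeeds. By (17), $\|x^*\|_\infty\le(1+\delta_1)R$, and so $\|\hat x\|_\infty\le2(1+\delta_1)R$. Lemma 3, (17) and (18) give

$$(\varepsilon_1-\delta)R\le\max_i\|Q_N\tilde x_i\|\le\big[\,2\delta(1+\delta_1)+\varepsilon(1+\delta_1)+\delta_1\big]R.$$

Since $\varepsilon<\varepsilon_1$, this is false once $\delta$ is small enough. The choices of $\delta$ and $D$ do not depend on the method or its seed. Averaging over the seed completes the proof. ∎

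# 3 Applications

We first combine the two bounds.

**Theorem 3** Let $n\ge2$, $\kappa\ge4$, $0<\rho<2\gamma/\mu^2$ and $0<\varepsilon\le1/2$. Then the following hold.

(i) The plain method is optimal up to an explicit factor and an additive term of order $n$:

$$\Big(1+\frac1{\rho\nu\sqrt{n-1}}\Big)^{-1}\frac{\ln(1/\varepsilon)}{\ell}-2n\ \le\ \mathcal N(\varepsilon)\ \le\ \frac{\ln(1/\varepsilon)}{\ell}+n.$$

(ii) The estimate (4) holds with absolute constants.

**Proof** Part (i) follows from (3), (11) and (15).

For the lower bound in (ii), note that the argument of $\operatorname{arsinh}$ in (11) is at most $\ell\sqrt n/(\rho\mu)$. Since $\operatorname{arsinh}u\le2\ln(1+u)$, we get $\Gamma\le4\Lambda$. Hence

$$\mathcal N(\varepsilon)\ge\frac{\ln(1/\varepsilon)}{4\Lambda}-2n.$$

We also have $\mathcal N(\varepsilon)\ge n/4$. To see this, take all $\phi_i=0$, and choose an index $j$ and a standard basis vector $e\in\mathbb R^4$ independently and uniformly. Let $T_jx=\gamma x-e$, and let $T_i=\gamma I$ for $i\ne j$. Then $x_j^*=\|x^*\|_\infty e$.

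Fix the seed, and consider the run in which every evaluation at a point $q$ is answered by $\gamma q$. This run uses the index $j$ with probability at most $N/n$. If it does not, it is the true run. For each $j$, its output is correct for at most one of the four choices of $e$. The success probability is thus at most $N/n+1/4$, which proves the claim. Together, the two lower bounds give

$$13\,\mathcal N(\varepsilon)\ge n+\frac{\ln(1/\varepsilon)}{4\Lambda}.$$

For the upper bound, $\tau\le2\rho\mu$ gives $\Lambda\le\ell+(2/n)\ln(1+\omega)$. If $\ln(1+\omega)\le2n\ell$, then $\Lambda\le5\ell$, and (3) suffices.

Otherwise $\Lambda\le(3/n)\ln(1+\omega)$. Also $\omega>2n\ell$, which means that $\tau\sqrt n<1/2$. There are two cases.

- If $\omega\le2$, use Theorem 1(i). Here $M=n(1+1/\omega)\le3n/\omega\le9/\Lambda$.
- If $\omega>2$, then $\ln\omega\ge\frac12\ln(1+\omega)>n\ell$, so Theorem 1(ii) applies. Here $n/\ln\omega\le6/\Lambda$.

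In both cases, one component is found with mean square error at most $\varepsilon^2\|x^*\|_\infty^2/4$, at an expected cost of $O(n+\ln(1/\varepsilon)/\Lambda)$ evaluations. Stop the run if its cost would exceed four times this bound. By Markov's inequality, with probability at least $1/2$ the run finishes and its error is at most $\varepsilon\|x^*\|_\infty$. Then $n-1$ plain steps give the other components with no larger error. ∎

The same tree applies to finite sums. It shows that the term $\sqrt n\,\kappa$ in the upper bounds of [5,6] is necessary for monotone equations, even when every component satisfies (1). No span condition is imposed on the method.

**Theorem 4** Let $n\ge2$, $0<\gamma<\mu$ and $0<\varepsilon<1$. Suppose that, in every finite dimension, a randomized method makes at most $N$ evaluations and has the following guarantee. For all $T_1,\dots,T_n$ satisfying (1), it finds the zero $x^*$ of $\sum_iT_i$ within distance $\varepsilon\|x^*\|$, with probability at least $1/2$. Then

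$$N\ge\sqrt{(n-1)(\kappa^2-1)}\,\ln(1/\varepsilon)-n.$$

**Proof** Use the mappings (10), and let $g>0$ solve

$$\nu(n-1)g^2+n\gamma g=\nu.$$

Put $\bar x(v)=g^k$ for words $v$ of length $k$. The displayed equation says that $\sum_iT_i\bar x$ vanishes at every $v\ne o$. Choose $b$ so that it vanishes at $o$ too.

The number $G=g\sqrt{n-1}$ satisfies $G^{-1}-G=n\gamma/(\nu\sqrt{n-1})$, so $G<1$. Let $g_j=g$ for all $j$, and let $z=G^{-2/n}$. Then

$$\sum_jg_j^2=G^2<1,\qquad \sum_jg_j^2z^{2j}\ge G^2z^n=1.$$

By Lemma 2, $\bar x\in\ell^2(V)$, and its part outside $V_N$ has norm at least $z^{-(N+n)}\|\bar x\|$. Furthermore,

$$\ln z\le\frac{G^{-1}-G}{n}=\frac1{\sqrt{(n-1)(\kappa^2-1)}}.$$

Suppose that the asserted bound fails. Then $\varepsilon<z^{-(N+n)}$, and this remains true for nearby constants $\gamma<\gamma_1<\mu_1<\mu$. Apply the construction in the proof of Theorem 2 to the corresponding vector $\bar x$, with $R=\|\bar x\|$.

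Only (17) needs a different justification. Truncation and cutoff give $\|n^{-1}\sum_iT_i\tilde x\|\le2\delta\nu_1R$, so strong monotonicity yields $\|x^*-\tilde x\|\le2\delta\kappa R$. With $\delta_1=2\delta\kappa$ and $\eta=1/4$, the rest of that proof shows that the method succeeds with probability at most $1/4$. This is a contradiction. ∎
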